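# Sharp Limits of Causal Disaggregation for Power Flexibility Intervals of Distributed Data Centers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed data centers (DCs) can offer flexibility to the grid as one power interval per site and time slot. The offer must hold for every dispatch sequence, although workloads are routed before later dispatches are known. This paper determines the cost of that requirement in a fluid network with link limits, backlog limits, and a carbon budget on the reported upper bounds. We first develop an online algorithm that turns two workload flows, one for minimum and one for maximum dispatch, into a disaggregation rule for all dispatch sequences. When backlog limits are constant in time, every offer that could be honored with perfect foresight is honored causally with twice those limits and no extra link capacity, power, or carbon. If intervals are re-centered during operation, each DC also needs room for the widths outstanding during its notice period. These constants are independent of the network and the horizon, and no causal rule improves them. We then consider offers committed in advance, with time-varying limits and no added buffer. Over $T$ slots, the worst-case loss of affine disaggregation against the best causal rule is exactly the conditional value-at-risk of a $T$-step random walk. Its level $\nu\le1/4$ is the capacity margin of a baseline schedule. The loss is $T$ without margin and of order $\sqrt T$ with a fixed positive margin.

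## I. Introduction

Data centers (DCs) can move computation across sites and postpone it in time, and such shifts have been demonstrated in response to grid events [1]. Grid operators prefer to see this capability as a list of power intervals. A list is useful only if every selection from it can be carried out. Routing is irreversible, so the disaggregation must be *causal*: it cannot use dispatch signals that have not yet been issued.

Several methods produce such intervals. Reference [2] certified them by two ordered extreme trajectories, which is sufficient but restrictive. Reference [3] enlarged them by two-stage robust optimization, where the recourse sees the whole dispatch trajectory. Dispatch feedback was used for aggregators in [4] and for electric vehicles in [5]. For distributed DCs, Wang and Chen [6] computed carbon-aware intervals online and disaggregated them by interpolating between two workload flows. Their feasibility guarantee covers a single slot, and their delay bound assumes that the queues stay bounded.

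The cost of causality is less well understood. Reference [7] defined a price of causality for resource procurement and showed that it can exceed one even for interval uncertainty. Reference [8] found related trade-offs for deferrable loads. Reference [9] characterized the controllable inventory networks with interval demands in the time-invariant case.

Affine decision rules [10] are the usual way to enforce causality. They are optimal for a class of problems with a scalar state [11]. For covering problems with $m$ uncertain parameters, $O(\sqrt m)$ guarantees hold for affine rules in two stages [12] and for piecewise affine rules in many stages [13]. Those results do not cover the two-sided limits of a queueing network. With network constraints and budgeted uncertainty, the affine gap can be unbounded [14].

Two questions therefore remain. (1) How much of the flexibility available with foresight can be delivered causally? (2) How much of the causal optimum is lost by using a tractable rule? This paper gives a sharp worst-case answer to each.

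(1) ***Two-Flow Online Algorithm***: We show that two workload flows, with no ordering between them, certify all dispatch sequences over the whole horizon (Theorem 1). For constant backlog limits, Theorem 2 gives the exact trade-off between buffer space and deliverable width. For offers committed in advance, doubling the buffers removes the value of foresight. Without added buffer, the fraction $\eta/(1+\eta)$ of the foresight optimum is attained if a baseline schedule leaves a fraction $\eta$ of each buffer free.

(2) ***Exact Loss of Affine Disaggregation***: For committed offers with time-varying limits, Theorem 3 gives the exact worst-case ratio between the best causal rule and the best affine rule. It holds for every horizon and every margin $\nu\in[0,1/4]$. The ratio does not depend on the number of sites, and it is approached with one flexible site per slot.

Section II sets up the model. Sections III and IV present the two contributions, Section V evaluates the bounds, and Section VI concludes.

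## II. Problem Formulation

### A. System framework

We use the architecture of [6]. Mapping nodes (MNs) $j\in\mathcal J$ receive workload and forward it over links to DCs $i\in\mathcal I$. Every node $v\in\mathcal J\cup\mathcal I$ holds a backlog $Q_{v,t}$, with $Q_{v,1}$ given. Workload is divisible and measured in energy units, and the slots are $t=1,\dots,T$.

In slot $t$, MN $j$ receives $a_{j,t}$ and sends $m_{ji,t}$ to DC $i$. DC $i$ reports the interval $[u_{i,t},\,u_{i,t}+w_{i,t}]$, where $w_{i,t}\ge0$ is its *width*. The grid selects the power $u_{i,t}+d_{i,t}$, where the *dispatch* $d_{i,t}\in[0,w_{i,t}]$ is arbitrary. We set $a=0$ at DCs, $u=w=d=0$ at MNs, and $w=d=0$ before slot 1.

### B. Data center flexibility quantification

*1) Operating constraints:* The backlogs satisfy

$$Q_{j,t+1}=Q_{j,t}+a_{j,t}-\sum\nolimits_i m_{ji,t},\tag{1}$$

$$Q_{i,t+1}=Q_{i,t}+\sum\nolimits_j m_{ji,t}-u_{i,t}-d_{i,t},\tag{2}$$

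$$0\le m_{ji,t}\le M_{ji,t},\qquad 0\le Q_{v,t+1}\le \bar Q_{v,t}.\tag{3}$$

Let $\beta_{i,t}\ge0$ be the carbon intensity and $E$ the allowance per slot. As in [6], the power and carbon limits apply to the reported upper bounds:

$$u_{i,t}\ge0,\qquad u_{i,t}+w_{i,t}\le\bar P_{i,t},\qquad \sum\nolimits_{i,t}\beta_{i,t}(u_{i,t}+w_{i,t})\le ET.\tag{4}$$

A *baseline* is a solution of (1)–(4) with $w=d=0$.

*2) Types of offers:* The widths do not depend on the dispatch. In a *committed* offer, $u$ is also announced before slot 1. In a *rolling* offer with notice $k\ge1$, $u_{i,t}$ may depend on the dispatches up to slot $t-k$. Real-time reporting is the case $k=1$. For committed offers we put $k=0$ in all formulas.

**Definition 1** (Deliverability). Widths $w$ are *deliverable* if some rule satisfies (1)–(4) for every dispatch sequence, chooses $u$ as the offer type permits, and routes in slot $t$ using only the dispatches up to slot $t$. They are *deliverable in hindsight* if the same holds when $m$, and for rolling offers also $u$, may depend on the whole sequence.

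*3) Quantification model:* For rewards $\gamma_{i,t}\ge0$, the problem is

$$\mathbf{P1}:\quad \max\ \sum\nolimits_{i,t}\gamma_{i,t}w_{i,t}\quad\text{s.t. } w\text{ is deliverable}.$$

Its value is $F^{\rm c}$. The value with hindsight is $F^{\rm h}$, and the value with causal rules affine in $d$ is $F^{\rm a}$. Thus $F^{\rm a}\le F^{\rm c}\le F^{\rm h}$. These benchmarks treat arrivals as known.

## III. Online Algorithm

### A. Two-flow model

For a real-valued flow $f$ on a directed graph with a root, $\partial f$ denotes the vector of net inflows at the non-root nodes. We use the following form of flow decomposition [15].

**Lemma 1.** Let $\partial f'\le\partial f''$. There are flows $g^x$, one for each non-root node $x$, such that:

- $\partial g^x$ equals $(\partial f''-\partial f')_x$ at $x$ and vanishes elsewhere;
- each $g^x_e$ is zero or has the sign of $f''_e-f'_e$, and $\sum_x|g_e^x|\le|f_e''-f_e'|$.

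Hence, for any $\lambda_x\in[0,1]$, the flow $f'+\sum_x\lambda_xg^x$ lies between $f'$ and $f''$ on every arc.

*Proof.* Reverse the arcs on which $f''-f'$ is negative. In the resulting nonnegative flow, only the root can have a net outflow. The flow therefore splits into cycles and paths leaving the root. Discard the cycles, and let $g^x$ collect the paths ending at $x$. ∎

The *time-expanded graph* has nodes $(v,t)$ for $t\le T$ and a root that represents all nodes $(v,T+1)$. The *arcs of slot $t$* are $(j,t)\to(i,t)$, carrying $m_{ji,t}$, and $(v,t)\to(v,t+1)$, carrying $Q_{v,t+1}$. Equations (1)–(2) are its conservation laws.

A *lower flow* $(\check u,\check m,\check Q)$ is a solution of (1)–(4) with $d=0$. An *upper flow* $(\hat u,\hat m,\hat Q)$ is a solution with $d=w$. For committed offers we require $\check u=\hat u$. This gives the linear program

$$\mathbf{P2}:\quad\max\ \sum\nolimits_{i,t}\gamma_{i,t}w_{i,t}\quad\text{over } w,\text{ a lower flow, and an upper flow}.$$

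**Proposition 1.** Widths are deliverable in hindsight if and only if they are feasible in $\mathbf{P2}$.

*Proof.* Necessity is immediate. For sufficiency, add an arc from each $(i,t)$ to the root. Let it carry $\check u_{i,t}$ in the lower flow and $\min\{\check u_{i,t},\hat u_{i,t}\}$ in the upper flow. The net inflows of the two flows then differ by $w+(\hat u-\check u)^+$, which is at least any dispatch $d$. Lemma 1 gives a flow between them that serves $d$. It satisfies (3), and it satisfies (4) because $0\le u\le\check u$. ∎

This interpolation is not causal, because a path of the decomposition can run backward in time. That happens along backlog arcs with $\hat Q>\check Q$. The virtual queues below remove such arcs.

### B. Design of virtual queues

To respect the notice, each dispatch is charged $k$ slots late. Define the outstanding width and the virtual backlog by

$$W_{v,t}=\sum_{s=t-k}^{t-1}w_{v,s},\qquad X_{v,t}=Q_{v,t}+\sum_{s=t-k}^{t-1}d_{v,s}.\tag{5}$$

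Both sums are empty when $k=0$. We will keep $X$ between

$$X^-_{v,t}=\hat Q_{v,t}+W_{v,t}\qquad\text{and}\qquad X^+_{v,t}=\check Q_{v,t}+Z_{v,t},\tag{6}$$

where the *order queue* $Z$ starts at $Z_{v,1}=0$ and evolves as

$$Z_{v,t+1}=\max\{Z_{v,t},\ X^-_{v,t+1}-\check Q_{v,t+1}\}.\tag{7}$$

This is the running-maximum regulator of queueing theory [16]. It ensures $X^-\le X^+$. It also never decreases, so its increments act as extra arrivals to the lower flow.

### C. Real-time algorithm

The *one-slot graph* has the MNs, the DCs, and a root. Its arcs are the links $j\to i$, a backlog arc from every node to the root, and a consumption arc from every DC to the root. In slot $t$, define two flows on these three kinds of arcs:

$$f'=(\check m_t,\ X^+_{t+1},\ \check u_t),\qquad f''=(\hat m_t,\ X^-_{t+1},\ \min\{\check u_t,\hat u_t\}).$$

Also define the node supplies

$$\begin{aligned}s^+&=X^+_t+a_t+Z_{t+1}-Z_t,\\ s^-&=X_t^-+a_t-w_{t-k}-(\hat u_t-\check u_t)^+,\\ s&=X_t+a_t-d_{t-k}.\end{aligned}\tag{8}$$

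**Algorithm 1** (Two-Flow Disaggregation). Initialize $X_1=Q_1$ and $Z_1=0$. In each slot $t$:

1. **Flexibility quantification.** Obtain $w_t$ and slot $t$ of the two flows. Update (6) and (7).
2. **Disaggregation.** Apply Lemma 1 to $f'$ and $f''$. Put $\lambda_v=(s_v^+-s_v)/(s_v^+-s_v^-)$, or $\lambda_v=0$ if the denominator vanishes. Set $(m_t,X_{t+1},u_t)=f'+\sum_v\lambda_vg^v$.
3. **Flexibility provision.** Report $[u_t,u_t+w_t]$, receive $d_t$, and route $m_t$.

For a committed offer, $u_t=\check u_t$ has already been reported, and step 2 is run after $d_t$ arrives.

**Theorem 1.** Take any widths and any lower and upper flows, with no upper backlog limits imposed. For every dispatch sequence, Algorithm 1 satisfies (1), (2), (4) and the link limits. Moreover, $u\le\check u$ and

$$\hat Q_{v,t}\le Q_{v,t}\le\check Q_{v,t}+\max_{s\le t}\big(\hat Q_{v,s}+W_{v,s}-\check Q_{v,s}\big).\tag{9}$$

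The decisions of slot $t$ use only the two flows up to slot $t$ and the dispatches up to slot $t-k$. If the flows are fixed in advance, the rule is affine in $d$.

Appendix A gives the proof. The flows may come from $\mathbf{P2}$ or from any online controller. For $k\le1$, the algorithm needs no forecast beyond what that controller uses. Bounds on the two virtual systems thus become bounds on the real system under every dispatch sequence.

The proof does not use $w=0$ at MNs. A forecast band $[a_{j,t}-w_{j,t},\,a_{j,t}]$ for the arrivals can therefore be treated as one more interval.

### D. Trade-off between buffer and flexibility

Write $W_v=\max_{t\le T+1}W_{v,t}$. It vanishes for committed offers, and it is the largest single width at $v$ when $k=1$.

**Theorem 2.** Let the backlog limits $\bar Q_v$ be constant in time, and let $\eta,\varepsilon\in[0,1]$. Suppose that some baseline satisfies $Q_{v,t+1}\le(1-\eta)\bar Q_v$ for all $v$ and $t$. Put

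$$\alpha=\frac{\eta+\varepsilon}{1+\eta}.\tag{10}$$

(a) If $w$ is deliverable in hindsight, then an affine causal rule delivers $\alpha w$ under the backlog limits $(1+\varepsilon)\bar Q_v+\alpha W_v$. All other limits are unchanged.

(b) For committed offers, $\alpha$ is best possible. For each $\eta$ and $\varepsilon$ there is an instance in which no causal rule with limits $(1+\varepsilon)\bar Q_v$ earns more than $\alpha F^{\rm h}$.

(c) Fix $k\ge1$ and $c_1,c_2\ge0$. The limits $c_1\bar Q_v+c_2W_v$ make all hindsight-deliverable rolling offers deliverable, in all instances, if and only if $c_1\ge2$ and $c_2\ge1$.

Appendix B gives the proof. For $\eta=0$, the lower flow itself is a suitable baseline. Taking $\varepsilon=1$ then shows that doubled buffers replace foresight for committed offers. Taking $\varepsilon=0$ gives $F^{\rm a}\ge\frac{\eta}{1+\eta}F^{\rm h}$ for committed offers in the original system.

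The stationary case has an exact description, close in spirit to [9].

**Corollary 1.** Let $a$, $M$, $\bar P$, $\beta$ be constant, let the queues start empty, and let $k\ge1$. A constant width vector $w$ is deliverable for all horizons under some fixed finite backlog limits if and only if there are two routings of one slot's arrivals, within the link limits, whose DC loads $\check y$ and $\hat y$ satisfy

$$\check y+w\le\bar P,\qquad w\le\hat y\le\bar P,\qquad \beta^\top(\check y+w)\le E,\qquad\beta^\top\hat y\le E.$$

In that case, backlog $kw_i$ at DC $i$ and no backlog at the MNs suffice.

*Proof.* For necessity, average the lower and upper flows over $T$ slots and take a convergent subsequence as $T\to\infty$. For sufficiency, apply Theorem 1 with $\check u=\check y$, $\hat u=\hat y-w$, and $\check Q=\hat Q=0$. ∎

## IV. Affine Disaggregation Without Added Buffer

Backlog limits may vary in time, for example when queues must be cleared by a given slot. Theorem 2 does not cover this case. We now allow arbitrary limits, consider committed offers, and compare affine rules with the causal optimum.

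### A. Affine model

Let $U_e$ be the limit of arc $e$ in the time-expanded graph. Write the dispatch as $d_x=(1+\xi_x)w_x/2$, where $x=(i,t)$ and $\xi_x\in[-1,1]$. An affine rule is a flow $f^\circ+\sum_x\xi_xg^x$, and $F^{\rm a}$ is the value of the polynomial-size linear program

$$\begin{aligned}\mathbf{P3}:\quad\max\ &\sum\nolimits_x\gamma_xw_x\\ \text{s.t. }&(4),\quad f^\circ\text{ satisfies (1)–(2) with }d=w/2,\\ &\partial g^x=(w_x/2)\mathbf 1_x,\quad g^{(i,t)}=0\text{ on arcs of slots before }t,\\ &\sum\nolimits_x|g^x_e|\le\min\{f_e^\circ,\ U_e-f_e^\circ\}\quad\text{for all }e.\end{aligned}$$

### B. Exact worst-case ratio

An instance has *margin* $\nu$ if some baseline $f^0$ satisfies $\nu U_e\le f^0_e\le(1-\nu)U_e$ on every link and backlog arc. Every feasible instance has margin 0.

Let $S_T$ be a sum of $T$ independent uniform signs. For $\nu\in[0,1/4]$, let $z$ be the largest integer at most $T$ with $\Pr(S_T\ge z)\ge\nu$. Since $\Pr(S_T\ge1)\ge1/4$, we have $z\ge1$. Define

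$$q=\frac{\mathbb E(S_T-z)^+}{\nu},\qquad\kappa(T,\nu)=z+q,\tag{11}$$

with $q=0$ when $\nu=0$. This is the mean of the top $\nu$-fraction of $S_T$, that is, its conditional value-at-risk [17].

**Theorem 3.** Let $T\ge1$ and $\nu\in[0,1/4]$, and consider committed offers in instances with $T$ slots and margin $\nu$.

(a) If $w$ is deliverable, then $w/\kappa(T,\nu)$ is deliverable by an affine rule under the same limits.

(b) The supremum of $F^{\rm c}/F^{\rm a}$ over these instances equals $\kappa(T,\nu)$.

Appendices C and D give the proof. We have $\kappa(T,0)=T$. For fixed $\nu>0$, the central limit theorem gives $\kappa(T,\nu)\sim\sqrt T\,\varphi(\Phi^{-1}(1-\nu))/\nu$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function.

The instances in (b) are very large. They show that no better guarantee can hold uniformly over networks. With one extra slot, the instances for $\nu=0$ can be given constant limits. The spare buffer in Theorem 2 is therefore needed for a horizon-free affine guarantee, even against causal rules.

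## V. Numerical Illustration

The numbers below evaluate the proven formulas and are not simulation results.

### A. Impact of buffer space

Suppose a baseline keeps all queues at most half full, so that $\eta=1/2$. Committed offers then retain $1/3$ of the foresight optimum with the existing buffers. They retain $2/3$ with 50% more buffer, and all of it with doubled buffers.

The test system of [6] has 8 MNs, 4 DCs, and 720 slots, so it has $2^{2880}$ extreme dispatch sequences. For this system, $\mathbf{P2}$ has at most 72,000 variables.

### B. Impact of horizon and margin

Table I shows that a small margin removes much of the worst-case loss on a day-ahead horizon.

**TABLE I.** Worst-case ratio $\kappa(T,\nu)$.

| | $T=4$ | $T=8$ | $T=12$ | $T=24$ |
|---|---|---|---|---|
| $\nu=0$ | 4 | 8 | 12 | 24 |
| $\nu=0.10$ | 3.25 | 4.78 | 5.91 | 8.47 |
| $\nu=0.25$ | 2.50 | 3.47 | 4.32 | 6.22 |

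## VI. Conclusion

This paper determined two worst-case costs of delivering power intervals over many slots. With constant backlog limits, the cost of causality is a factor of two in buffer space, plus the outstanding widths for rolling offers. A two-flow online algorithm attains this bound. For committed offers without added buffer, the cost of affine disaggregation is exactly $\kappa(T,\nu)$.

The guarantees concern backlogs of one divisible workload class, and the benchmarks use widths that do not depend on the dispatch. Job deadlines, several classes sharing a link, and dispatch-dependent widths are not covered.

## Appendix A: Proof of Theorem 1

From (5), $W_{t+1}=W_t+w_t-w_{t-k}$. Substitute this and (6) into (1)–(2) for the two flows. On the one-slot graph, $f'$ then has net outflow $s^+$ and $f''$ has net outflow $s^-$. That is,

$$\partial f'=-s^+,\qquad\partial f''=-s^-.$$

We prove $X_t^-\le X_t\le X_t^+$ by induction. At $t=1$, all three equal $Q_1$.

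Assume the inequalities at $t$. Since $0\le d_{t-k}\le w_{t-k}$ and $Z_{t+1}\ge Z_t$, equation (8) gives $s^-\le s\le s^+$. Thus Lemma 1 applies and $\lambda_v\in[0,1]$.

The flow in step 2 has net outflow $s$. These conservation laws are exactly (1)–(2), written in terms of $X$ through (5). The flow also lies between $f'$ and $f''$ on every arc, which has three consequences:

- On links, $m_t$ lies between $\check m_t$ and $\hat m_t$, so the link limits hold.
- On consumption arcs, $\min\{\check u_t,\hat u_t\}\le u_t\le\check u_t$. Since $\beta\ge0$, constraint (4) follows from (4) for the lower flow. For committed offers, $u_t=\check u_t$.
- On backlog arcs, $X_{t+1}$ lies between $X_{t+1}^-$ and $X_{t+1}^+$. By (7), $X^-_{t+1}\le X^+_{t+1}$, which completes the induction.

By (5), $X_t-W_t\le Q_t\le X_t$. Hence $\hat Q_t\le Q_t\le\check Q_t+Z_t$, which is (9).

Finally, $f'$, $f''$, $s^\pm$ and $g^v$ depend only on the two flows up to slot $t$. The output of step 2 is affine in $X_t$ and $d_{t-k}$. The remaining claims follow by induction on $t$. ∎

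## Appendix B: Proof of Theorem 2

*Part (a).* Take the two flows from Proposition 1. Replace each by $\alpha$ times itself plus $1-\alpha$ times the baseline. The results are lower and upper flows for the widths $\alpha w$.

For $t\ge2$, the new lower backlog is at most $\alpha\bar Q_v+(1-\alpha)(1-\eta)\bar Q_v$. The baseline cancels in the difference of the flows, so the maximum in (9) is at most $\alpha(\bar Q_v+W_v)$. Therefore

$$0\le Q_{v,t}\le\big(1-\eta+\alpha(1+\eta)\big)\bar Q_v+\alpha W_v=(1+\varepsilon)\bar Q_v+\alpha W_v.$$

*Part (b).* Fix $n\ge1$ and put $T=n+2$ and $P=(1+\eta)/n$. All queues start empty, all link limits equal 2, and $\beta=0$.

- Two DCs have backlog limit 1. Their power limits are $\bar P_1=P$ and $\bar P_2=1$.
- MN 1 has no buffer, is linked to both DCs, and receives one unit in slot 1.
- MN 2 has no buffer and is linked only to DC 1. It receives $\eta/n$ in each of the *middle slots* $2,\dots,n+1$, and $P+1-\eta$ in slot $n+2$.

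The reward is 1 at DC 1 in the middle slots and 0 elsewhere.

The baseline processes the first unit at DC 2 and processes all other work as early as possible. Its only nonzero backlog is the final value $1-\eta$ at DC 1.

Offer $[0,P]$ at DC 1 in the middle slots, the fixed power $P$ there in the last slot, and zero power otherwise. The lower flow stores the first unit at DC 2. The backlog of DC 1 then rises to $\eta$ and ends at 1. The upper flow sends the unit to DC 1, whose backlog falls from 1 to 0 and ends at $1-\eta$. Proposition 1 gives $F^{\rm h}=nP=1+\eta$.

Now take any causal rule for any committed offer, and let $\omega$ be the total rewarded width. Compare the dispatch $d=0$ with the dispatch that is maximal in the rewarded intervals and zero elsewhere. They produce the same routing in slot 1. After slot $n+1$, the backlogs of DC 1 therefore differ by $\omega$, so the larger is at least $\omega$. The last slot adds at least $1-\eta$. Thus

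$$\text{backlog limit of DC 1}\ \ge\ \omega+1-\eta.\tag{B.1}$$

With limit $1+\varepsilon$, this gives $\omega\le\eta+\varepsilon=\alpha F^{\rm h}$.

*Part (c).* Sufficiency is part (a) with $\eta=0$ and $\varepsilon=1$.

For $c_1$, use the instance above with $\eta=0$ and full widths $P$. Constraint (4) forces $u=0$ at DC 1 in the middle slots, so (B.1) also holds for rolling offers. Since $W_1\le k/n$, we need $c_1+c_2k/n\ge2$ for every $n$. Hence $c_1\ge2$.

For $c_2$, take one MN and one DC with zero backlog limits and empty queues. Let $T=k$, $a_t=w_t=M=1$, $\bar P=2$, and $\beta=0$. In hindsight, $u_t=1-d_t$ is feasible. With notice $k$, no $u_t$ can depend on any dispatch. The final DC backlogs for $d=0$ and $d=w$ then differ by $k$, which equals $W_i$ for this DC. Hence $c_2\ge1$. ∎

## Appendix C: Proof of Theorem 3(a)

Fix a causal rule for a committed offer, and let $\bar p=u+w/2$. For $\sigma\in\{\pm1\}^T$, let $f(\sigma)$ be its flow when $\xi_{(i,t)}=\sigma_t$ at every site $i$. With $\sigma$ uniform, take the mean and the first-level Fourier coefficients

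$$\bar f=\mathbb E f(\sigma),\qquad h^t=\mathbb E[\sigma_tf(\sigma)].$$

The flow $\bar f$ serves the power trajectory $\bar p$. The flow $h^t$ has net inflow $w_{i,t}/2$ at each $(i,t)$ and zero at all other non-root nodes. By causality, it vanishes on arcs of slots before $t$.

Apply Lemma 1 to the flows $0$ and $h^t$. We obtain flows $h^{(i,t)}$ with

$$\partial h^{(i,t)}=(w_{i,t}/2)\mathbf 1_{(i,t)},\qquad\sum\nolimits_i|h_e^{(i,t)}|\le|h_e^t|.\tag{C.1}$$

These also vanish before slot $t$. This step removes the dependence on the number of sites.

Fix an arc $e$, and choose signs $\epsilon_t$ with $\epsilon_th^t_e=|h_e^t|$. Then $S=\sum_t\epsilon_t\sigma_t$ has the law of $S_T$. Since $0\le f_e\le U_e$, we have $Sf_e\le zf_e+U_e(S-z)^+$. Using $\mathbb E(S-z)^+=q\nu$ and the margin,

$$\sum\nolimits_t|h^t_e|=\mathbb E[Sf_e]\le z\bar f_e+q\nu U_e\le z\bar f_e+qf_e^0.\tag{C.2}$$

Also $\mathbb E[Sf_e]=\mathbb E[(-S)(U_e-f_e)]$, and $-S$ has the same law as $S$. The same argument gives

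$$\sum\nolimits_t|h^t_e|\le z(U_e-\bar f_e)+q(U_e-f_e^0).\tag{C.3}$$

Write $\kappa=z+q$, and let $p^0$ be the baseline power. Define

$$f^\circ=\frac{z\bar f+qf^0}{\kappa},\qquad g^x=\frac{h^x}{\kappa}.$$

By (C.1)–(C.3), these flows satisfy the flow constraints of $\mathbf{P3}$ for the offer with midpoint $(z\bar p+qp^0)/\kappa$ and widths $w/\kappa$. The endpoints of this offer are

$$\frac z\kappa\Big(\bar p\pm\frac{w}{2z}\Big)+\frac q\kappa\,p^0.$$

Since $z\ge1$, they are convex combinations of $p^0$ and points of the original intervals. Hence (4) holds. ∎

## Appendix D: Proof of Theorem 3(b)

Part (a) gives $F^{\rm c}\le\kappa F^{\rm a}$. For the converse, we build a grid in which the dispatch of slot $t$ must be transported along coordinate $t$. A nonlinear rule can use one diagonal move for all coordinates at once. An affine rule must divide each unit of work among them.

### A. Construction

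Fix an integer $R\ge4$ and put $L_t=R^t$. Define

$$A=\prod_{t=1}^T\{1,\dots,L_t\},\qquad B=\prod_{t=1}^T\{0,\dots,L_t+1\}.$$

For $y\in B$, let $D(y)=\{t:\ y_t\in\{0,1,L_t,L_t+1\}\}$.

There is one *grid DC* for each $y\in B$. There are also *site DCs* $i_1,\dots,i_T$ and a *sink DC* $i_0$. No MN has a buffer. Each MN receives work in one slot, and its links have limit zero in the other slots. There are two kinds of MNs.

- **Hubs.** For each $y\in A$, a hub receives one unit in slot $T$. It is linked to the DCs $y+\rho$ for $\rho\in\{\pm1\}^T$. Each link has limit $2^{-T}/\nu$, or limit 1 if $\nu=0$.
- **Valves.** For each $y\in B$ with $D(y)\ne\emptyset$, a valve receives two units in slot $\max D(y)$. It has links of limit 2 to DC $y$ and to a partner. The partner is $i_t$ if $D(y)=\{t\}$ and $y_t\ge L_t$. Otherwise it is $i_0$.

Let $H$ be twice the total arriving work. Every DC starts with backlog $H$ and has power and backlog limits $2H$. As an exception, all DCs other than $i_0$ have backlog limit zero after slot $T$. Set $\beta=0$ and $\gamma_{i_t,t}=L_t$, with all other rewards zero.

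In the baseline, every MN splits its work equally. Nothing is consumed before slot $T$, when all DCs except $i_0$ empty their queues. Hub links carry the fraction $\nu$ of their limit if $\nu>0$, and valve links carry half of theirs. All backlogs with a positive limit lie in $[H,3H/2]$. So the instance has margin $\nu$.

### B. A causal rule

For $\nu>0$, define a probability law $\chi$ on $\{\pm1\}^T$ as follows. Give mass $2^{-T}/\nu$ to each vector with coordinate sum above $z$, and spread the remaining mass uniformly over those with sum $z$. By the choice of $z$, this is possible and no mass exceeds $2^{-T}/\nu$. For $\nu=0$, let $\chi$ be the point mass at $(1,\dots,1)$.

The expected coordinate sum under $\chi$ is $\kappa$. By symmetry, each coordinate has mean $\mu=\kappa/T$.

Only the intervals at $(i_t,t)$ will have positive width. First suppose that their dispatches are endpoints, encoded by $\sigma\in\{\pm1\}^T$. Hub $y$ sends $\chi(\rho_1\sigma_1,\dots,\rho_T\sigma_T)$ to DC $y+\rho$.

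Let $r_y(\sigma)\in[0,1]$ be the total that grid DC $y$ receives from hubs, and let $r_y^0\in[0,1]$ be its baseline value. Then $r_y(\sigma)$ is the probability that $y-\rho\in A$, where $\rho_t=\sigma_t\rho'_t$ and $\rho'\sim\chi$. This event involves only the coordinates in $D(y)$. Consequently, $r_y=r_y^0=1$ if $D(y)$ is empty, and otherwise $r_y(\sigma)$ is known by slot $\max D(y)$.

The valve of $y$ can therefore causally send $1+r_y(\sigma)-r_y^0$ to its partner and the rest to DC $y$. Each grid DC then receives the same total as in the baseline, and it consumes this fixed amount together with $H$ in slot $T$. The sink stores what it receives.

Site $i_t$ is the partner of $2n_t$ valves, where $n_t=\prod_{s\ne t}(L_s-2)$. For each of them, $y-\rho\in A$ holds exactly when $\rho_t=1$. Hence $r_y(\sigma)-r_y^0=\mu\sigma_t/2$. In slot $t$, the site consumes everything it holds, which is

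$$H+2n_t+\mu n_t\sigma_t.$$

This realizes both endpoints of an interval of width $2\mu n_t$.

For an interior dispatch $\xi$, average these flows over independent signs with means $\xi_t$. The average is feasible by convexity and remains causal. Thus, as $R\to\infty$ with $T$ fixed,

$$F^{\rm c}\ge2\mu\sum\nolimits_tL_tn_t=(2\kappa-o(1))|A|.\tag{D.1}$$

### C. A bound for all affine rules

Take any committed offer delivered by an affine causal rule, and write $w_t$ for its width at $(i_t,t)$. Fix all other dispatches at their midpoints. The routing is then $m^\circ+\sum_t\xi_tg^t$, where $g^t$ vanishes before slot $t$. Each link is active in one slot, so we omit its time index.

The MNs have no buffer, and all DCs except $i_0$ end empty. Hence

$$\sum\nolimits_ig^t_{ji}=0\ \text{ for all }j,\qquad\sum\nolimits_jg^t_{ji}=\tfrac12w_t\mathbf 1[i=i_t]\ \text{ for }i\ne i_0.\tag{D.2}$$

Define $\phi^t(y)=y_t$ on grid DCs, $\phi^t(i_t)=L_t$, and $\phi^t=0$ on the remaining DCs. By (D.2),

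$$\tfrac12L_tw_t=\sum\nolimits_j\sum\nolimits_ig^t_{ji}\,\phi^t(i).\tag{D.3}$$

*Hubs.* By (D.2), hub $y$ contributes $\sum_\rho\rho_tg^t_{y,y+\rho}$ to (D.3). The routing is nonnegative for all $\xi$, so

$$\sum\nolimits_t\sum\nolimits_\rho|g^t_{y,y+\rho}|\le\sum\nolimits_\rho m^\circ_{y,y+\rho}=1.$$

Summed over $t$, all hubs together contribute at most $|A|$.

*Valves.* Only valves with $\max D(y)\ge t$ contribute to (D.3). Their link flows stay in $[0,2]$, so $|g^t|\le1$ on their links. Each contributes at most the absolute difference of $\phi^t$ between its two DCs. There are three cases.

1. If $D(y)=\{t\}$, the difference is at most 1. There are at most $4|B|/L_t$ such valves.
2. If $D(y)$ contains some $s>t$, the difference is at most $L_t+1$. There are at most $4T|B|/L_{t+1}$ such valves.
3. If $D(y)$ contains $t$ and some $s<t$, the difference is at most $L_t+1$. There are at most $16T|B|/(L_1L_t)$ such valves.

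Summed over $t$, the valves contribute $O(T^2|B|/R)$. This is $o(|A|)$, because $|B|/|A|\to1$. Therefore

$$F^{\rm a}\le(2+o(1))|A|.$$

Together with (D.1) and part (a), this gives $F^{\rm c}/F^{\rm a}\to\kappa(T,\nu)$. ∎

For the variant with constant limits, keep the links open in all slots. This changes nothing, since the MNs have no buffer. Raise the zero DC backlog limits to $2H$. Then append a slot in which a private bufferless MN sends $4H$ to each DC other than $i_0$. This forces those DCs to be empty after slot $T$, so both estimates still hold.
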